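# On Learning μ-Perceptron Networks from Positive Examples When the Upper Weights Are Small Integers

Claude

*Autonomous unpublished manuscript*

## Abstract

Golea, Marchand and Hancock proved that an OR of binary perceptrons on disjoint variables is PAC learnable under the uniform distribution. We show that positive examples suffice, and that the error can be made small relative to the probability of a positive example, even if that probability is exponentially small. The result holds for μ-perceptron networks of any depth and unknown connectivity. Units that read only variables may have arbitrary real weights. All other units must have integer weights of magnitude at most $W$. The distribution is a known product distribution whose biases are fractions with denominators at most $W$. Relative error $\varepsilon$ is reached in time polynomial in the number of variables, $W$ and $1/\varepsilon$. The hypothesis is a tree of lookup tables rather than a perceptron network.

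## 1 Introduction

A μ-perceptron network is one in which each variable and each hidden unit feeds at most one unit. Golea, Marchand and Hancock (1993) gave a polynomial time PAC algorithm, under the uniform distribution, for unions of μ-perceptrons with weights $\pm1$. They later treated decision lists of such perceptrons (Golea et al. 1996). Read-once AND/OR formulas are learnable on product distributions (Schapire 1994), and general μ-perceptron networks are learnable with the help of membership queries (Hancock et al. 1994). Fourier methods learn read-once intersections of real-weight perceptrons, with an exponent that grows with $1/\varepsilon$ (Klivans et al. 2004).

Under the uniform distribution, these guarantees say nothing about a network that fires rarely, since the constant 0 is then an acceptable answer. De, Diakonikolas and Servedio (2015) introduced a stronger requirement. The learner sees only random satisfying assignments, and its error is measured relative to their number. They met this requirement in polynomial time for a single perceptron and in quasi-polynomial time for DNF. They also showed, under a cryptographic assumption, that one cannot efficiently learn to sample from an intersection of two overlapping perceptrons. More recent work handles several halfspaces when positive examples are not rare (Lee et al. 2025), or two orthogonal halfspaces under a Gaussian (Liu et al. 2026).

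Our main result (Theorem 2) meets the stronger requirement in polynomial time for μ-perceptron networks of any depth. We assume a known product distribution whose biases have small denominators, and small integer weights above the first layer. The class contains all unions, intersections and majorities of real-weight μ-perceptrons, and all μ-networks with binary weights. We know of no earlier polynomial bound in this model even for the unions of Golea et al. (1993). Unlike their algorithm, ours does not return a perceptron network. Its exponent is a very large absolute constant.

We borrow several ideas. Finding connectivity from influences and correlations follows Golea et al. (1993) and Schapire (1994), and our test is a form of the separability condition of Leontief (1947). Merging totally ordered subfunctions comes from monotone branching programs (Gopalan et al. 2010; Meka and Zuckerman 2013). Testing a function against a polynomial of the same sign goes back to Chow (1961). We also use modular decomposition, heavy paths and minimum distance selection, cited below. The main work is to make the structural estimates valid at the scale of the rare event.

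## 2 Definitions

A perceptron is a function $1[\sum_c w_cz_c\ge\theta]$ of bits $z_c$. A *μ-perceptron network* is a rooted tree whose leaves are distinct variables among $x_1,\dots,x_n$ and whose internal nodes, the *units*, are perceptrons. A unit is *bottom* if all its inputs are variables, and *upper* otherwise. The class $\mathcal N(W)$ consists of the networks whose upper units have integer weights in $[-W,W]$. Bottom weights and all thresholds are arbitrary reals.

Probabilities refer to a known product distribution $P$ on $\{0,1\}^n$. Each $p_i=P(x_i=1)$ is a fraction in $(0,1)$ with denominator at most $W$. We write $\|h\|=E|h|$. For the target $f$, put $F=P(f=1)>0$. A *positive example* is a draw from $P^+=P(\cdot\mid f=1)$. A hypothesis $H$ has *relative error* $P(H\ne f)/F$. The learner does not know $F$.

For a function $\chi$ of independent bits $z_c$ with means $q_c$, let
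$$\hat\chi(A)=E\Big[\chi\prod_{c\in A}(z_c-q_c)\Big].$$
A bit is *pivotal* if flipping it changes the output. If $G$ is monotone and Boolean, then $\hat G(c)=\mathrm{Var}(z_c)\,P(c\text{ is pivotal})$, and
$$|\hat G(A)|\le\hat G(c)\le\mathrm{Var}\,G\le\sum_b\hat G(b)\qquad(c\in A).\tag{1}$$
The last step is the Efron–Stein inequality.

A set $S$ of variables is *ordered* for $f$ if the subfunctions obtained by fixing $x_S$ are totally ordered pointwise. For example, the variables below any set of inputs of one unit form an ordered set, because they act through a single weighted sum. We call $S$ *$e$-ordered* if it is ordered for some Boolean $f^*$ with $P(f\neq f^*)\le eF$. Finally,
$$d_S=E[f\mid x_S]/F$$
is the density of $x_S$ under $P^+$ with respect to $P$.

## 3 Learning Networks from Positive Examples

### 3.1 Learning from a Suitable List of the Variables

An *$e$-hierarchy* for a list $R$ of variables is a tree of $e$-ordered intervals of the list. Its root is $R$, its leaves are single variables, and each internal interval is cut into two or three subintervals. In this section $f$ is any Boolean function with $F>0$.

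**Lemma 1** *Let $S$ be $e$-ordered, and let $h(x_S)$ satisfy $\|h-d_S\|\le\eta$. Obtain $x'$ from $x\sim P$ by redrawing $x_S$ conditionally on the value of $h$. Then $E|f(x)-f(x')|\le(2\eta+4e)F$.*

**Proof:** Both points have law $P$, so replacing $f$ by $f^*$ costs at most $2eF$. Let $d^*=E[f^*\mid x_S]/F$. Since the subfunctions of $f^*$ are comparable and $h(x)=h(x')$,
$$E|f^*(x)-f^*(x')|=F\,E|d^*(x)-d^*(x')|\le2F\|d^*-h\|\le 2(\eta+e)F.\qquad\square$$

**Theorem 1** *Suppose a given list $R$ has an unknown $e$-hierarchy of depth at most $4\log_2n+3$. For $0<\gamma<1$, from positive examples and in time $\mathrm{poly}(n,W,1/\gamma,\log(1/\delta))$, one can find with probability $1-\delta$ a function $h$ with*
$$\|h-d_R\|\le6000\,n^{17}(3e+4\gamma).$$
*One can efficiently evaluate $h$, compute its law under $P$, and sample from $P$ conditioned on any value of $h$.*

**Proof:** We construct $h_I$ for every interval $I$, shortest first, with fresh examples each time.

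Each cut of $I$ into two or three subintervals gives a candidate. Its *cells* are the tuples of values of the functions already built for the subintervals. For a single variable, the cells are its two values. On each cell, the candidate is the empirical $P^+$-probability divided by the exact $P$-probability. We replace values below $\gamma$ by 0 and round the others down to powers of $1+\gamma$.

Values are at most $W^n$, so there are polynomially many values and cells. The $P$-probability of a cell is a product of known numbers. Hence the law of each candidate is computable, and conditional sampling can be done from the top down.

With polynomially many examples, the empirical cell probabilities have total error at most $\gamma$. Rounding costs at most $2\gamma$. Each candidate is therefore within $3\gamma$ of $E[d_I\mid\text{cell}]$.

Suppose the subintervals are $e$-ordered and their functions have error at most $\eta$. Redraw them one at a time within the cell. By independence and Lemma 1,
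$$\|d_I-E[d_I\mid\text{cell}]\|\le6\eta+12e.$$
So this cut gives a candidate $h^*$ of error $\eta^*\le6\eta+12e+3\gamma$.

We select a candidate by minimum distance (Devroye and Lugosi 2001). Let $\varphi$ range over the signs of differences of candidates. For each candidate $h$, estimate $E[h\varphi]$ and $E[d_I\varphi]$ within $\gamma$. The first estimate uses conditional sampling and $Eh\le1$, and the second uses positive examples. Let $h_I$ minimize the largest estimated discrepancy. Then $|E[(h_I-d_I)\varphi]|\le\eta^*+4\gamma$ for every $\varphi$. Taking $\varphi=\mathrm{sign}(h_I-h^*)$ gives
$$\|h_I-d_I\|\le3\eta^*+4\gamma\le18\eta+36e+13\gamma.$$

At height $t$ in the hierarchy the error is thus at most $18^t(3e+4\gamma)$, and $18^{4\log_2n+3}\le6000n^{17}$. A union bound covers all the estimates. $\square$

For a single perceptron every set is ordered, so any list will do. For a network we must find the list.

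### 3.2 Splitting a Single Perceptron

We show that certain identities among moments of order at most three force a perceptron to split. Throughout this section $N\ge1000$, there are at most $N$ independent bits, and weights are nonnegative. We always assume one of two cases:

- the *integer case*: the weights are integers at most $N$, and the means $q_c$ are arbitrary;
- the *balanced case*: the weights are arbitrary, and $1/N\le q_c\le1-1/N$.

Call $\chi$ *$\beta$-flat* if $|\hat\chi(A)|\le\beta$ whenever $|A|\le2$, including $A=\emptyset$. Then $|E\chi Q|\le4\beta|Q|_1$ for every quadratic $Q$, where $|Q|_1$ is the sum of the absolute values of its coefficients. A function of a real variable is *unimodal* if it, or its negative, is first nondecreasing and then nonincreasing.

**Lemma 2** *If $\chi$ is a $\beta$-flat unimodal function of $V=\sum w_cz_c$, then $\|\chi\|\le N^{12}\beta$.*

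**Proof:** Assume that $\chi$ first rises and then falls. Choose $l\le r$, neither a value of $V$, such that $\chi<0$ exactly when $V<l$ or $V>r$, with $\chi$ nondecreasing below $l$ and nonincreasing above $r$.

In the integer case take half-integers in $[-\frac12,N^2+\frac12]$. Then $Q=(V-l)(r-V)$ satisfies $\chi Q\ge|\chi|/4$ and $|Q|_1\le5N^4$. So $\|\chi\|\le80N^4\beta$.

In the balanced case we bound $\psi=|\chi|\,1[V<l]$, and may assume $l>0$. The function $\psi$ is nonincreasing in each bit. At a point with $\psi>0$ and $z_c=1$, changing $z_c$ to 0 makes $l-V\ge w_c$ and loses at most a factor $N$ in probability. Hence $w_cE[\psi z_c]\le N\,E[\psi(l-V)]$. Sum over $c$, and then repeat the argument with $\psi(l-V)$ in place of $\psi$. This gives
$$l\,E\psi\le(1+N^2)E[\psi(l-V)],\qquad l^2E\psi\le(1+N^2)^2E[\psi(l-V)^2].\tag{2}$$

First suppose that $\chi\ge0$ on $\{V>l\}$, and assume only that $|E\chi|$ and all $|E\chi z_c|$ are at most $\gamma$. Let $V'$ be $V$ with its weights truncated at $2l$. Then
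$$E[\psi(l-V)]\le E[\chi(V'-l)]\le(2N+1)l\gamma.$$
By (2), $\|\chi\|=E\chi+2E\psi\le7N^3\gamma$. Complementing the bits gives the mirror statement, for functions that are negative only above $r$.

Now consider general $\chi$. If $w_c>l$, the mirror statement applies conditionally on $z_c=1$, with $\gamma=4N\beta$. So the mass of $|\chi|$ outside the subcube where all such bits are 0 is at most $28N^5\beta$.

Let $V''$ omit these bits, and put $r'=\min(r,(N+1)l)$ and $Q=(V''-l)(r'-V'')$. On the subcube $V=V''\le Nl$, and so $\chi Q\ge\psi(l-V)^2$ there. Outside it, $\psi=0$. Since $|Q|_1\le3N^2l^2$,
$$E[\psi(l-V)^2]\le3N^2l^2(4\beta+28N^5\beta).$$
By (2), $E\psi\le88N^{11}\beta$. The same bound holds for the negative part above $r$. Thus $\|\chi\|\le\beta+352N^{11}\beta\le N^{12}\beta$. $\square$

Now partition the bits into $S$ and $T$. Write a perceptron as $G=1[U+V\ge\theta]$, where $U$ and $V$ are the weighted sums over $S$ and $T$. Put $s=\theta-U$, so that $G=1[V\ge s]$. Suppose there are numbers $\ell_b$ with
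$$|\hat G(A\cup b)-\ell_b\hat G(A)|\le\beta\qquad(b\in T,\ A\subseteq S,\ |A|\in\{1,2\}).\tag{3}$$
Let $t=EV+\sum_{b\in T} w_b\ell_b$. Define $M$ by $M(t)=0$ and
$$M(s')-M(s)=E\big[(V-t)\,1[s\le V<s']\big]\qquad(s\le s').\tag{4}$$
We call $\{s\le V<s'\}$ the *shell* between $s$ and $s'$. The function $M$ is nonnegative and unimodal. Put $\kappa=EM(s)$ and $\chi(s)=M(s)-\kappa$.

Up to an additive constant, $-\chi$ equals $E[(V-t)G\mid z_S]$. The coefficient of the latter at a nonempty $A$ is $\sum_bw_b(\hat G(A\cup b)-\ell_b\hat G(A))$. If the weights are at most $N$, then $\chi$ is $N^2\beta$-flat, and Lemma 2 gives
$$\|\chi\|\le N^{14}\beta.\tag{5}$$

A *bundling* of $S$ is a function
$$G^*=1[V\ge r]+g\cdot1[l\le V<r],\qquad g=1[U\ge\theta'],\quad l\le r.$$
It depends on $z_S$ only through the perceptron $g$, and it is monotone.

**Lemma 3** *In the integer case, (3) implies that some bundling of $S$ has $P(G\ne G^*)\le N^{15}\beta$.*

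**Proof:** Let $t_0$ be an integer nearest to $t$, and let $g=1[s\le t_0]$. This divides the values of $s$ into two classes. On a shell between two values of one class, $V-t$ has constant sign and $|V-t|\ge\frac12$. By (4), the shell has probability at most $2|\chi(s)-\chi(s')|$.

Let $l$ and $r$ minimize $|\chi|$ in the classes $g=1$ and $g=0$ respectively, with $l=r$ if a class is empty. Then $P(G\neq G^*)\le4\|\chi\|$, and (5) applies. $\square$

In the next lemma both the hypothesis and the error scale with $EG$, which may be arbitrarily small.

**Lemma 4** *Let $Z=EG>0$. Suppose each of $S,T$ contains a bit $c$ with $\hat G(c)\ge Z/N$. Suppose that, for some $\lambda$,*
$$|\hat G(A\cup B)-\lambda\hat G(A)\hat G(B)|\le N^{-43}Z$$
*for all nonempty $A\subseteq S$, $B\subseteq T$ with $|A|+|B|\le3$. In the balanced case suppose also that $D=1+\lambda(G-Z)$ is nonnegative. Then there are monotone Boolean $g(z_S)$, $g'(z_T)$ and an operation $\circ\in\{\wedge,\vee\}$ with*
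$$P(G\ne g\circ g')\le Z/N^2\le\mathrm{Var}(G)/N.$$

**Proof:** The last inequality follows from (1). Put $\beta=N^{-43}Z$, so that (3) holds with $\ell_b=\lambda\hat G(b)$. Take $a\in S$ with $\hat G(a)\ge Z/N$. By hypothesis,
$$\xi=E\big[(z_a-q_a)G-\hat G(a)D\mid z_T\big]$$
is $\beta$-flat. We first seek a bundling with
$$P(G\ne G^*)\le N^{27}\beta.\tag{6}$$
Lemma 3 supplies it in the integer case. Steps 1 and 2 treat the balanced case.

*Step 1: a variance bound.* We may assume that $w_c\le2$ and $1\le\theta\le\sum w_c-1$. To arrange this, move $\theta$ off the values of the sum without changing $G$. If $\theta\le\frac12\sum w_c$, truncate the weights at $2\theta$ and rescale to $\theta=1$. Otherwise do the same for $1-G$ with complemented bits.

Call a bit *heavy* if $w_c\ge1/(2N)$. Heavy bits exist, and if they all equal $j$ then $G=j$. Since $ED=1$, we can choose $j\in\{0,1\}$ with $E[D\,1[G=j]]\ge\frac12$.

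Suppose $P(z_c\ne j\mid G=j)\le N^{-5}$ for every heavy $c$. Then $G$ differs from the AND (if $j=1$) or the OR (if $j=0$) of the heavy bits with probability at most $N^{-4}P(G=j)$. If $j=0$, then also $Z\ge1/N-N^{-5}$. In both cases the lemma follows.

Otherwise some heavy $c$ violates this bound. The hypotheses are symmetric in $S$ and $T$, so assume $c\in T$. With probability at least $N^{-5}P(G=j)$, the other bits force $G=j$ for both values of $z_c$. Given those bits, $V$ has variance at least $1/(8N^3)$. Therefore
$$E[D(V-t)^2]\ge N^{-9}.\tag{7}$$

*Step 2: the bundling.* Here $t=E[DV]\in[0,2N]$. Testing $\xi$ against $(V-t)^2$ and using (7), we get
$$E[(z_a-q_a)G(V-t)^2]\ge N^{-10}Z-64N^2\beta\ge N^{-10}Z/2.$$
Let $s'$ be an independent copy of $s$. Given $z_T$, the covariance of $z_a$ and $G$ is at most the variance of $G$. That variance is half the probability that $V$ lies in the shell between $s$ and $s'$. As $|V-t|\le2N$,
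$$E\big[|V-t|\,1_{\rm shell}\big]\ge N^{-11}Z/2.$$

Let $g=1[s\le t]$ and $\alpha=Eg$. For fixed $s,s'$, the expectation on the left is $|M(s)-M(s')|$ if they give the same value of $g$, and $M(s)+M(s')$ otherwise. So the left side is at most $2\|\chi\|+4\kappa\alpha$. By (5),
$$\kappa\alpha\ge N^{-12}Z.$$

Among the values $s\le t$ that are at least the median of $s$ given $g=1$, let $l$ minimize $|\chi|$. Let $r$ minimize $|\chi|$ among the values $s>t$, with $r=l$ if there are none. We have $Z\ge P(s\le l)P(V\ge l)$ and $P(s\le l)\ge\alpha/2$. With $L=2N^{12}$ we obtain
$$P(V\ge l)\le L\kappa,\qquad|\chi(l)|\le2\|\chi\|/\alpha\le\kappa/2.$$

Call $s$ *near* if $|s-t|<1/(2L)$. For $s\ge l$, (4) gives $M(s)\le|s-t|L\kappa$. Thus a near value $s\ge l$ has $|\chi(s)|>\kappa/2$. It follows that neither $l$ nor any smaller value is near.

Let $s^*$ be $l$ if $s\le t$ and $r$ otherwise. The shell between $s$ and $s^*$ has probability at most $2L(|\chi(s)|+|\chi(s^*)|)$. If neither is near, this follows from (4). If one is near, both are at least $l$, and it follows from $P(V\ge l)\le L\kappa$. Averaging over $s$ gives $P(G\ne G^*)\le8L\|\chi\|$, which implies (6).

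*Step 3: AND or OR.* This step covers both cases. Apply the hypothesis to $a$ and a bit $b\in T$ with $\hat G(b)\ge Z/N$. Together with (1), it gives $|\lambda|\hat G(a)\le2$. By (6), the function
$$\xi^*=E\big[(z_a-q_a)G^*-\hat G(a)(1+\lambda(G^*-Z))\mid z_T\big]$$
is therefore $4N^{27}\beta$-flat. It is constant on each of three consecutive ranges of $V$, so it is unimodal.

Put $D_j=1+\lambda(j-Z)$. Then $\xi^*=-\hat G(a)D_1$ on $\{V\ge r\}$, and $\xi^*=-\hat G(a)D_0$ on $\{V<l\}$. Lemma 2 yields
$$|D_1|P(V\ge r)+|D_0|P(V<l)\le4N^{-3}.$$

Note that $ZD_1+(1-Z)D_0=1$. If $ZD_1\ge\frac12$, then $G^*$ differs from $g\wedge1[V\ge l]$ with probability at most $P(V\ge r)\le8N^{-3}Z$.

Otherwise $D_0\ge\frac12$, and $P(V<l)\le8N^{-3}$. From $Eg\cdot P(V\ge l)\le EG^*\le2Z$ we get $Eg\le4Z$. Then $G^*$ differs from $g\vee1[V\ge r]$ with probability $Eg\cdot P(V<l)\le32N^{-3}Z$. In either case, adding (6) finishes the proof. $\square$

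### 3.3 Learning μ-Perceptron Networks

Let $f\in\mathcal N(W)$. The algorithm has three stages:

1. Estimating influences and correlations from positive examples.
2. Listing the influential variables so that those with the same outside correlations are consecutive.
3. Applying Theorem 1 to this list.

We use the parameters
$$\rho=\frac{\varepsilon}{10^7\,Wn^{18}},\qquad N=\rho^{-4},\qquad\tau=N^{-61}.$$

For a set $A$ of variables let $m_A=\hat f(A)/F$. This is an expectation under $P^+$. We take it to be 0 when an index is repeated. The *influence* of $x_i$ is $m_i$. The *correlation* of a pair and its *variations* are
$$C_{ik}=\frac{m_{ik}}{m_im_k},\qquad C_{ik;j}=\frac{m_{ikj}}{m_im_k}-C_{ik}\Big(\frac{m_{ij}}{m_i}+\frac{m_{kj}}{m_k}\Big).$$
The *label* of $\{i,k\}$ is the vector $(C_{ik},C_{ik;1},\dots,C_{ik;n})$.

We estimate all $m_A$ with $|A|\le3$ within $\tau^6$, and assume from now on that this succeeds. Let $R$ consist of the variables with estimated $|m_i|\ge\tau$. On pairs from $R$, each coordinate of the label is then known within $240\tau^2\le\tau/(2n^2)$.

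Link two pairs if their estimated labels differ by at most $\tau/n^2$ in every coordinate. The connected components are the *colours*. Pairs with equal true labels receive the same colour. Pairs of the same colour have true labels within $\tau$ in every coordinate, since there are fewer than $n^2/2$ pairs.

A nonempty $K\subseteq R$ is a *clan* if, for each $k\in R\setminus K$, all pairs joining $k$ to $K$ have one colour. A *block* is a clan that is nested with or disjoint from every clan. We use the modular decomposition theorem (Ehrenfeucht and Rozenberg 1990; Ehrenfeucht et al. 1994). It states that the blocks form a tree under inclusion, computable in polynomial time, with root $R$ and the singletons as leaves. The children of an internal block $X$, which we call its *parts*, partition it, and one of the following holds:

- $X$ is *complete*: all pairs joining different parts have one colour. Every nonempty union of parts is then a clan.
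- $X$ is *prime*: every clan properly contained in $X$ lies in one part.

> **Algorithm LEARN-FROM-POSITIVE-EXAMPLES** $(n,W,P,\varepsilon,\delta)$
>
> 1. Estimate the moments. Compute $R$ and the colours. If $R=\emptyset$, return $H=1$.
> 2. Compute the tree of blocks. List $R$ by a depth-first traversal that visits a largest part of each block first.
> 3. Run the procedure of Theorem 1 on this list with $\gamma=\rho$, obtaining $h$.
> 4. Let $y$ be the median of $h$ on $O(\log(2/\delta))$ new positive examples. Return $H=1[h\ge y/2]$.

*Figure 1: The learning algorithm.*

For the analysis, push negations to the leaves, and remove constant units and units with one input. Complementing a variable changes neither $|m_i|$, nor distances between labels, nor which sets are $e$-ordered. So we may assume that all weights are nonnegative. There are at most $n$ units. Upper units fall in the integer case of Section 3.2, and bottom units in the balanced case.

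For a node $u$, let $y_u$ be its output, $R_u$ the members of $R$ below it, and $\pi_u$ the probability that it is pivotal for $f$. Then
$$\pi_u\mathrm{Var}\,y_u=\mathrm{Cov}(f,y_u)\le\mathrm{Var}f,\qquad\pi_uEy_u\le F.\tag{8}$$
For a block $X$ with $|X|\ge2$, let $\mathrm{top}(X)$ be the lowest unit above all of $X$.

Call $x_i$ *strong* if $m_i\ge\rho$, and *weak* otherwise. Variables outside $R$ have $m_i\le2\tau$, so they are weak. Redrawing $x_i$ changes $f$ with probability $2m_iF$. Hence fixing all weak variables at random changes $f$ with probability at most $2n\rho F$. Restrictions preserve ordered sets, which gives the following rule.

**(∗)** *If $S$ is $e$-ordered, then any set with the same strong variables is $(e+2n\rho)$-ordered.*

The next two lemmas control the accumulation of errors.

**Lemma 5** *Take a path of at most $n$ units in a monotone read-once network. Replace some of them by Boolean functions of the same inputs, each with $P(G\ne G^*)\le\mathrm{Var}(G)/N$ under the original input law. Then the output $y$ at the top of the path changes with probability at most $(2n/N)\mathrm{Var}\,y$.*

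**Proof:** Suppose the input $c$ of a unit $G$ has changed with probability at most $\eta\,\mathrm{Var}\,y_c$. This changes $G$ with probability at most $\eta\hat G(c)\le\eta\,\mathrm{Var}\,G$. It also multiplies the probability of each input pattern by at most $1+\eta$. So replacing $G$ costs at most a further $(1+\eta)\mathrm{Var}(G)/N$. Thus $1+\eta$ grows by a factor of at most $1+1/N$ per unit. $\square$

**Lemma 6** *Let $Y$ be a Boolean function of independent groups of variables, and fix $\circ\in\{\wedge,\vee\}$. Suppose that for each group $J$ there are Boolean functions with $P\big(Y\ne g_J(x_J)\circ g'_J(x_{\bar J})\big)\le e_J$. Then, except with probability $3\sum e_J$, $Y$ equals a $\circ$-combination of functions of single groups.*

**Proof:** By duality take $\circ=\wedge$. Let $\Pi$ be the event that every $g_J$ equals 1. The probability that $Y=1$ and $\Pi$ fails is at most $\sum e_J$. If $P(\Pi)=0$, we are done.

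Given $\Pi$ the groups are independent, and redrawing group $J$ changes $Y$ with probability at most $2e_J/P(\Pi)$. So two independent points of $\Pi$ disagree on $Y$ with probability at most $2\sum e_J/P(\Pi)$. The same bound holds for the conditional probability of the minority value of $Y$. Hence $Y$ is within $3\sum e_J$ of either $1_\Pi$ or 0. $\square$

We now translate colours into identities for single units. The *representative* of a node $c$ is a variable $x_i$ below it that maximizes $\mathrm{Cov}(y_c,x_i)$.

**Lemma 7** *(a) Every nonempty $R_u$ is a clan. Hence a block $X$ with $|X|\ge2$ is the union of the sets $R_c$ over those inputs $c$ of $\mathrm{top}(X)$ that meet it.*

*(b) Let $u$ be a unit with perceptron $G$. Let $S$ be a set of its inputs with a strong variable below it, and let $b\notin S$ be another input, with representative $x_k$. Let $K$ be a clan that contains $R_c$ for all $c\in S$ and is disjoint from $R_b$. If $k\in R$, let $\lambda$ be the correlation of any pair having the colour that joins $k$ to $K$. Otherwise let $\lambda$ be any number with $|\lambda|\le2/\rho$. Then $|\lambda|\le2/\rho$, and with $\lambda'=\lambda\pi_u/F$,*
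$$|\hat G(A\cup b)-\lambda'\hat G(A)\hat G(b)|\le N\tau\,\mathrm{Var}\,G\qquad(A\subseteq S,\ |A|\in\{1,2\}).$$

**Proof:** (a) Regard $P(f=1)$ as a multilinear polynomial $\Phi$ in the biases, with subscripts denoting derivatives. Put $\Gamma_{ik}=\Phi_{ik}/(\Phi_i\Phi_k)$. Since $Fm_A=\Phi_A\prod_{j\in A}p_j(1-p_j)$, we have
$$C_{ik}=F\,\Gamma_{ik},\qquad C_{ik;j}=Fp_j(1-p_j)\,\partial_j\Gamma_{ik}.$$
The biases below $u$ enter $\Phi$ only through $Ey_u$. By the chain rule, for $k\in R\setminus R_u$ the function $\Gamma_{ik}$ is the same for all $i\in R_u$. So these pairs have equal labels.

For the second assertion, if $R_c$ meets $X$ then the two are nested, and $X\not\subseteq R_c$.

(b) By (1), $|m_A|\le m_j$ for $j\in A$. So $|C_{ik}|\le1/\rho$ when $x_i$ is strong, and hence $|\lambda|\le2/\rho$.

Let $I$ be the set of representatives of $A$. We claim that
$$|m_{I\cup k}-\lambda m_Im_k|\le6\tau/\rho.\tag{9}$$
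If some $j\in I\cup k$ is outside $R$, this follows from $m_j\le2\tau$. Otherwise $I\subseteq K$. The case $|I|=1$ then follows from $|C_{ik}-\lambda|\le\tau$. For $I=\{i,j\}$ we also use the identity
$$m_{ijk}-C_{ik}m_{ij}m_k=m_im_k(C_{ik;j}-C_{jk;j})+m_im_{jk}(C_{ik}-C_{jk}),$$
whose right side has magnitude at most $2\tau$.

If $x_i$ represents $c$, then $E[x_i-p_i\mid y_c]=\sigma_c(y_c-Ey_c)$, where $1/n\le\sigma_c\le1$ by (1). By independence,
$$m_I=(\pi_u/F)\,\hat G(A)\prod_{c\in A}\sigma_c,$$
and likewise for $\{b\}$ and $A\cup b$. A strong variable below $u$ gives $\rho\le(\pi_u/F)\mathrm{Var}\,G$. Substituting in (9) bounds the error by $6n^3\rho^{-2}\tau\,\mathrm{Var}\,G\le N\tau\,\mathrm{Var}\,G$. $\square$

Suppose a block $X$ contains a strong variable and $v=\mathrm{top}(X)$ is an upper unit. Apply Lemma 7(b) with $K=X$, and then Lemma 3. The inputs of $v$ that meet $X$ can be bundled with error
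$$P(G\ne G^*)\le N^{16}\tau\,\mathrm{Var}\,G\le\mathrm{Var}(G)/N.\tag{10}$$
This creates a new integer-weight unit $v_X$ with $R_{v_X}=X$. We call this operation *bundling $X$*.

The statistics need not reveal the units inside a complete block. The following lemma shows that this does no harm.

**Lemma 8** *Every union $Q$ of parts of a block $X$ is $3n\rho$-ordered.*

**Proof:** If $X$ has no strong variable, apply (∗) to the empty set. If $X$ is prime or $v=\mathrm{top}(X)$ is a bottom unit, then $Q$ is a union of sets $R_c$ over inputs $c$ of $v$, and (∗) applies again.

It remains to treat a complete $X$ that has a strong variable, with $v$ upper. Bundle $X$. Call the new network $f_1$, and let $Y$ be the output of $v_X$. By (8) and (10), $P(f\ne f_1)\le F/N$.

Let $u$ be $v_X$ or a unit below it. Call a partition $(S,T)$ of its inputs *admissible* if no part of $X$ meets both sides and each side has a strong variable below it.

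*Step 1: Lemma 4 applies to every admissible partition.* Let $\lambda$ be the correlation of a pair joining two parts of $X$.

First let $u\ne v_X$, with perceptron $G$ and mean $Z$. Apply Lemma 7(b) to each side, taking for $K$ the union of the parts that meet that side. This gives the required identities, with $\lambda'=\lambda\pi_u/F$. If a strong $x_i$ lies below the input $c$, then by (8)
$$\hat G(c)\ge\mathrm{Cov}(y_u,x_i)=m_iF/\pi_u\ge\rho Z.\tag{11}$$

If $u$ is a bottom unit, we also need $D\ge0$. Choose $\lambda=C_{ij}$ with $j\in X\setminus R_u$ and $i\in R_u$ in different parts. Let $a_0$ and $a_1$ be the probabilities that $x_j$ is pivotal for $f$ given $y_u=0$ and $y_u=1$. Put $\bar a=(1-Z)a_0+Za_1>0$. Then $\lambda'=(a_1-a_0)/\bar a$, and so $D=a_G/\bar a\ge0$.

Now let $u=v_X$, with perceptron $g$. Let $G$, $Z$ and $\Delta$ be the perceptron, mean and variance of the original unit $v$. Lemma 7(b) and (11) hold for $G$ as above, and $|\lambda'|\Delta\le2/\rho$ by (8). Let $\omega=P(l\le V<r)$ in the bundling. By (10),
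$$|\hat G(A)-\omega\hat g(A)|\le N^{16}\tau\Delta$$
for nonempty sets $A$ of inputs of $g$. Since $|\hat G(A)|\le\Delta$, it follows that
$$\omega\,|\hat g(A\cup B)-\lambda'\omega\,\hat g(A)\hat g(B)|\le N^{17}\tau Z$$
for the sets $A,B$ of Lemma 4.

By (11), each side has an input $c$ with $\omega\hat g(c)\ge\rho Z/2$. Consequently $\rho Z/2\le\omega Eg\le EG^*\le2Z$. So $\hat g(c)\ge Eg/N$, and the identities for $g$ hold within $N^{18}\tau Eg=N^{-43}Eg$.

*Step 2: the operation is always the same.* Replace one such unit of $f_1$ by the function $g\circ g'$ from Lemma 4, obtaining $f'$. By (8) applied to $f_1$, we have $P(f\ne f')\le3F/N$. So $m'_A=\hat f'(A)/F$ is within $3\rho^4$ of $m_A$. Take strong variables $x_i,x_k$ on the two sides.

If $\circ=\vee$, then $m'_{ik}\le0$, and so $C_{ik}\le3\rho^2$. If $\circ=\wedge$, let $\pi$ be the probability that the unit is pivotal for $f'$. Then
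$$m'_im'_k=m'_{ik}\,\pi E[g\wedge g']/F\le2m'_{ik},$$
and so $C_{ik}\ge1/3$. All correlations between different parts of $X$ agree within $\tau$. Hence only one operation $\circ$ occurs.

*Step 3: splitting $Y$.* Let $J$ be a part with a strong variable. Follow the path from $v_X$ down to the lowest unit above all of $J$. At each unit let $S$ be the inputs that meet $J$, and $T$ the others.

No part meets both sides. Indeed, either $S$ is a single input $c$ and $R_c\supseteq J$ is a union of parts, or $R_c\subseteq J$ for all $c\in S$. Whenever $T$ has a strong variable below it, replace the unit by $g\circ g'$. By Lemma 5, the resulting output $Y_J$ satisfies
$$P(Y\ne Y_J)\le(2n/N)\mathrm{Var}\,Y.$$

Fix the weak variables at random. Then $Y_J$ has the form (function of $x_J$) $\circ$ (function of the other variables), with constants allowed. This holds at the lowest unit of the path. Each higher unit applies the identity or a constant to its path input, and possibly combines the result by $\circ$ with a function of other variables. So the form is preserved.

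By Lemma 6, the restricted $Y$ can be replaced by a $\circ$-combination of functions of single parts, with expected error at most $(6n^2/N)\mathrm{Var}\,Y$. Whether $v_X$ is pivotal depends only on variables outside its subtree. By (8) for $f_1$, the replacement therefore changes the restricted $f_1$ with expected probability at most $12n^2F/N$.

The resulting function depends on $x_Q$ only through one bit, and monotonically in that bit. So $Q$ is ordered for it. For some values of the weak variables, it differs from $f$ with probability at most $(2n\rho+13n^2/N)F\le3n\rho F$. $\square$

The tree of blocks may be deep. We balance it along heavy paths (Sleator and Tarjan 1983).

**Lemma 9** *The list computed in Figure 1 has a $3n\rho$-hierarchy of depth at most $4\log_2n+3$.*

**Proof:** Call a block *fresh* if it is $R$ or is not the first part of its parent. From a fresh block, pass repeatedly to the first part. This gives $X_0\subset\dots\subset X_t$, where $X_0$ is a singleton and $X_t$ is the fresh block. Each $X_b\setminus X_a$ is an interval of the list. Call the sets $X_{a+1}\setminus X_a$ *layers*. Let $j$ be the last index for which $X_j$ is a singleton or $\mathrm{top}(X_j)$ is a bottom unit. Every subset of $X_j$ is ordered.

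We claim that $X_b\setminus X_a$ is $3n\rho$-ordered for $j<a<b$. If $X_a$ has no strong variable, or the two blocks have the same top, this follows from Lemma 7(a) and (∗).

Otherwise bundle both blocks. Their tops are distinct upper units on one path, so Lemma 5 bounds the cost by $2nF/N$. In the new network, fix the variables that lie below $v_{X_b}$ but not below $v_{X_a}$. The output of $v_{X_b}$ becomes 0, the output of $v_{X_a}$, or 1. The three resulting subfunctions are totally ordered, and (∗) proves the claim.

Build the hierarchy by the following rules, dropping empty pieces.

- If $j<t$, cut the fresh block into $X_j$, $X_{j+1}\setminus X_j$ and $X_t\setminus X_{j+1}$.
- Cut a subinterval of $X_j$ into its middle variable, what precedes it, and what follows it.
- Cut a run of several layers into the layer containing its middle variable, what precedes that layer, and what follows it.
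- A single layer is a run of fresh parts of one block. Cut a run of several parts in the same way. A single part starts the process again.

All these intervals are $3n\rho$-ordered, by the claim and Lemma 8. Along any branch, at most $\log_2n$ steps reduce the size by half or more. There are at most $\log_2n+1$ fresh blocks on the branch, since each has at most half the size of the previous one. Each accounts for at most three other steps: the first cut, the step to a single layer, and the step to a single part. $\square$

**Theorem 2** *Let $P$ be a known product distribution whose biases are fractions in $(0,1)$ with denominators at most $W$. Let $f\in\mathcal N(W)$ have any depth and $P(f=1)>0$, and let $0<\varepsilon,\delta<1$. From positive examples alone, in time $\mathrm{poly}(n,W,1/\varepsilon,\log(1/\delta))$, the algorithm of Figure 1 returns with probability $1-\delta$ a hypothesis $H$ such that*
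$$P(H\ne f)\le\varepsilon\,P(f=1).$$
*Moreover, one can efficiently compute $P(H=1)$ and sample from $P(\cdot\mid H=1)$, which is within total variation distance $\varepsilon$ of $P^+$.*

**Proof:** Allow failure probability $\delta/3$ in each of steps 1, 3 and 4. The moments are means of bounded functions under $P^+$, so step 1 takes polynomial time.

Redrawing the variables outside $R$ shows that $\|f/F-d_R\|\le4n\tau$. If $R=\emptyset$, this gives $1-F\le4n\tau$, and $H=1$ suffices. Otherwise Lemma 9 and Theorem 1 give
$$\|h-f/F\|\le6000n^{17}\cdot13n\rho+4n\tau\le\varepsilon/100.$$

By Markov's inequality, $P^+(|h-1/F|>1/(4F))\le1/25$. So, except with probability $\delta/3$, the threshold $y/2$ lies in $[3/(8F),5/(8F)]$. At every point where $H\ne f$ we then have $|h-f/F|\ge3/(8F)$. Hence
$$P(H\ne f)\le\frac{8F}{3}\cdot\frac{\varepsilon}{100}\le\varepsilon F.$$

The computation and the sampler come from Theorem 1. The total variation distance between the two conditional laws is at most $P(H\ne f)/F$. $\square$

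Theorem 2 implies the PAC learnability of unions of μ-binary perceptrons. Take $P$ uniform and $W=2$, answer 0 if positive examples are too rare to matter, and otherwise collect them by filtering. Since $\mathcal N(W)$ is closed under negation, negative examples alone likewise give error at most $\varepsilon P(f=0)$.

## 4 Conclusion and Open Problems

Under a known product distribution whose biases have small denominators, μ-perceptron networks with small integer upper weights can be learned from positive examples to small relative error. The time bound depends neither on the depth nor on how rarely the network fires.

We have not treated arbitrary real weights in upper units. The inputs of such a unit may be exponentially biased, and our proofs of Lemmas 2 and 3 rely on integrality there. It also remains to return a perceptron network as the hypothesis, to handle an unknown product distribution, and to reduce the exponent to a practical size.
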